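# Nearly Optimal Quantum Algorithms for Learning Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial threshold function (PTF) of degree $d$ is the sign of a real polynomial of degree at most $d$ on $\mathbb R^n$. We say it has rank $k$ if the polynomial depends on at most $k$ unknown linear forms, so $k=n$ imposes no restriction. Krivcenko, Nguyen and de Wolf learn the case $d=1$ to Gaussian error $\epsilon$ with $O(\log(n/\epsilon))$ quantum membership queries, and ask about higher degrees. For every fixed $d\ge2$ we prove two results.

1. Every PTF of degree $d$ and rank $k$ can be learned in polynomial time with $O(k^{d-1}\log(n/\epsilon)+1/\sqrt\epsilon)$ quantum membership queries. Classical learners need $\Omega((n+k^d)\log(1/\epsilon)+1/\epsilon)$.
2. Every quantum learner needs $\Omega(k^{d-1}\log(1/\epsilon)+\log n+1/\sqrt\epsilon)$ queries, even if its query points have unlimited precision.

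The bounds agree up to a constant factor when $k=O(1)$ or $\epsilon\le n^{-\Omega(1)}$, and up to $O(\log n)$ in all cases.

## 1 Introduction

### 1.1 Polynomial threshold functions

Let $\mathcal P(n,k,d)$ be the class of functions $f(x)=\operatorname{sign}(p(x))$ on $\mathbb R^n$, where $\deg p\le d$ and $p$ depends only on the projection of $x$ onto an unknown subspace of dimension at most $k$. Linear threshold functions (LTFs) form the class $\mathcal P(n,1,1)$. A learner has the membership oracle
$$|x\rangle|b\rangle\mapsto|x\rangle\,\big|b\oplus\tfrac{1-f(x)}2\big\rangle .$$
With probability at least $2/3$, it must output a hypothesis that disagrees with $f$ on a set of standard Gaussian measure at most $\epsilon$.

Classically, packing arguments give a lower bound of $\Omega(n\log(1/\epsilon))$ already for LTFs [KMT93]. Degree two adds $\Omega(1/\epsilon)$, because a thin slab is hard to find. Ben-Eliezer, Hopkins, Yang and Yu [BHYY22] avoid this cost in one variable by allowing derivative queries. Diakonikolas et al. [DKK+24] learn low-rank PTFs, even agnostically, using polynomially many queries to locate the relevant subspace.

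In the quantum setting, the closest work is by Krivcenko, Nguyen and de Wolf [KNW26]. Building on [AGGW20, CCLW20], they show that LTFs take $\Theta(\log(n/\epsilon))$ queries. Their fourth open problem asks for an extension to PTFs. The generic learner of [SSG24] handles degree $d$ with $\widetilde O(n^d/\sqrt\epsilon)$ queries. When the oracle returns the *value* of a polynomial, $O(n^{d-1})$ queries suffice for interpolation. This was shown by Montanaro [Mon12] for multilinear polynomials over finite fields, and by Chen, Childs and Hung [CCH18] over the reals.

### 1.2 Overview of our results

We determine the quantum query complexity for every fixed degree and every rank, up to a factor that is at most logarithmic.

| Class | Classical lower bound | Quantum upper bound | Quantum lower bound |
|---|---|---|---|
| LTFs [KNW26] | $n\log\frac1\epsilon$ | $\log\frac n\epsilon$ | $\log\frac n\epsilon$ |
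| $d\ge2$, bounded rank | $n\log\frac1\epsilon+\frac1\epsilon$ | $\log n+\frac1{\sqrt\epsilon}$ | $\log n+\frac1{\sqrt\epsilon}$ |
| $d\ge2$, rank $k$ | $(n+k^d)\log\frac1\epsilon+\frac1\epsilon$ | $k^{d-1}\log\frac n\epsilon+\frac1{\sqrt\epsilon}$ | $k^{d-1}\log\frac1\epsilon+\log n+\frac1{\sqrt\epsilon}$ |

*Table 1. Bounds up to factors depending on $d$. The quantum entries of the last two rows are Theorems 1.1 and 1.2. For the classical column see Remark 3.10.*

At constant error, the exponential speedup of [KNW26] therefore extends to all PTFs of polylogarithmic rank. For unrestricted rank, polynomially many queries are unavoidable.

### 1.3 Learning PTFs from real membership queries

**The Algorithm.** The algorithm of [KNW26] measures the height of the decision boundary by binary search and applies Jordan's gradient algorithm [Jor05] to it. For a hyperplane the height is affine and determines the target. In higher degree the signs do not even determine $p$: a nonnegative factor is invisible, and one piece of the boundary reveals only one factor. Moreover, $p$ may be irreducible but extremely close to a product.

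We first replace $p$ by a nearby product of a nonnegative polynomial and factors that are far from reducible. We prove that such factors remain far from reducible on a random plane. This is a metric version of Bertini's theorem whose loss is polynomial in $n$; for related effective irreducibility results see [Kal95, KM03].

Next, amplitude amplification finds two points that witness a missing factor. To evaluate that factor at $x$, we work in the plane through $x$ and the two witnesses, and fit a curve to constantly many boundary points. Evaluating a factor on planes through a fixed line is an idea of Kaltofen and Trager [KT90], who had exact values of the product.

Finally, we apply Jordan's algorithm to finite differences, in the spirit of [Mon12]. As in [DKK+24], gradients reveal the relevant subspace. Then $O(k^{d-1})$ further gradients determine the factor.

**Theorem 1.1 (Learning PTFs with membership queries).** *Fix $d\ge1$. For $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1/2$, a quantum algorithm learns $\mathcal P(n,k,d)$ to error $\epsilon$ with*
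$$O\!\left(k^{d-1}\log\frac n\epsilon+\frac1{\sqrt\epsilon}\right)$$
*membership queries and $\operatorname{poly}(n,1/\epsilon)$ other gates. Its query points have $O(\log(n/\epsilon))$ bits per coordinate, and its output is a PTF of degree at most $d$. For $d=1$ the term $1/\sqrt\epsilon$ is absent and $n\operatorname{polylog}(n/\epsilon)$ gates suffice.*

The case $d=1$ is [KNW26, Theorem 1.1].

**Nearly Matching Lower Bound.** Counting qubits gives nothing here, because a real query point can hold arbitrarily many. As in [KNW26], we use a continuous version of the multiplicative adversary method [Špa08], but with a different progress measure.

We take the Fourier transform of the learner's state in the hidden coefficients. This viewpoint gives near-linear lower bounds for convex optimization in [Chi26, ACF+26], which track the rank of a frequency matrix. We instead use the fact that a query acts as a Hilbert transform along parallel lines. (Compare the Hilbert matrix in the ordered-search bound of [HNS02].)

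With $N=\Theta(k^d)$ hidden coefficients, we construct a polynomial of degree $N/4$ whose degree along every such line is only $O(k)$. A fractional power of it is a Muckenhoupt weight on all these lines at once. This confines most of the spectrum after $T$ queries to volume $2^{O(N+kT)}$, whereas learning requires volume $\Omega(1/\epsilon)^N$.

**Theorem 1.2 (Quantum lower bound).** *Fix $d\ge2$. There is $\epsilon_0>0$ such that, for $n\ge2$, $1\le k\le n$ and $0<\epsilon\le\epsilon_0$, learning $\mathcal P(n,k,d)$ to error $\epsilon$ requires*
$$\Omega\!\left(k^{d-1}\log\frac1\epsilon+\log n+\frac1{\sqrt\epsilon}\right)$$
*quantum membership queries. Arbitrary real query points and arbitrary measurable hypotheses are allowed.*

## 2 Preliminaries

### 2.1 Basic notation

Constants depend only on $d$, logarithms are natural, and $\operatorname{sign}(0)=1$. Let $L$ be the least power of two above $L_0n/\epsilon$. The constant $L_0$ and a precision parameter $K$ are fixed last. Exponents written $O(1)$ or $\Omega(1)$ are independent of both.

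A *form* is a homogeneous polynomial, by default in $x_0,\dots,x_n$. We write $|x|$ for Euclidean length and $\|F\|$ for the largest modulus of a coefficient of $F$. The restriction $F_I$ sets the variables outside $I$ to zero.

For complex polynomials of bounded degree in any number of variables,
$$\|GH\|=\Theta(\|G\|\,\|H\|).\tag{1}$$
The upper bound holds because a monomial has boundedly many divisors. For the lower bound, restrict to the variables of a largest term of each polynomial and use compactness.

We also freely use that a polynomial $F$ of bounded degree in $O(n)$ variables has values and Lipschitz constant at most $\|F\|(LB)^{O(1)}$ on the ball of radius $B\ge1$.

### 2.2 Gaussian polynomials

The Carbery–Wright inequality [CW01] states that a nonzero real polynomial $F$ of degree at most $m$ in standard Gaussian variables satisfies
$$\Pr\big[|F|\le\alpha\|F\|_{L^2}\big]=O(m\alpha^{1/m}).\tag{2}$$

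A *sample* is a vector $(1,\bar z)\in\mathbb R^{n+1}$, where each coordinate of $\bar z$ is obtained by applying the inverse Gaussian distribution function to an $O(\log L)$-bit uniform number in $(0,1)$ and rounding. Call its distribution $\mathcal D$. Given a constant $C_0$, we use enough bits that $\bar z$ can be coupled to a standard Gaussian $z$ with $\Pr[|z-\bar z|>L^{-C_0}]\le L^{-5}$. Samples have length at most $L$. We identify $f(1,\bar z)$ with $f(\bar z)$.

**Lemma 2.1.** *Fix a degree bound and take $C_0$ large. Let $F\neq0$ be a real polynomial within that bound, in the free coordinates of at most three independent samples. With probability at least $1-L^{-3}$, we have $|F|\ge L^{-O(1)}\|F\|$, and $F$ has the same sign at the samples as at the coupled Gaussians.*

*Proof.* Expanding in Hermite polynomials gives $\|F\|\le L^{O(1)}\|F\|_{L^2}$. By (2), the lower bound holds at the Gaussians except with probability $O(L^{-5})$. When the coupling succeeds, passing to the samples changes $F$ by at most $L^{O(1)-C_0}\|F\|$. ∎

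### 2.3 Robust factorization

We apply the following inequality only in dimensions bounded in terms of $d$.

**Lemma 2.2 (Łojasiewicz; [BCR98, Proposition 2.6.2 and Theorem 2.6.6]).** *Let $u,v\ge0$ be continuous semialgebraic functions on a closed semialgebraic set. If $v$ vanishes wherever $u$ does, then $v(z)^{C}\le(2+|z|)^{C'}u(z)$ for some constants $C,C'>0$.*

Call a real form of positive degree *split* if it is zero or reducible over $\mathbb C$. A nonzero split form is either a product of two real forms of positive degree, or $\pm g\bar g$ for a complex form $g$. Let $\iota(q)$ be the distance in $\|\cdot\|$ from $q$ to the split forms of its degree. Restrictions of split forms are split, so $\iota(q_I)$ is nondecreasing in $I$.

The reducible complex forms of a given degree, together with zero, are a Zariski-closed cone. Hence for each degree there is a homogeneous real polynomial $\Phi\ge0$, in the coefficients of a ternary form, that vanishes exactly on the split ones.

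The next lemma, proved in Appendix A, lets us work in bounded dimension.

**Lemma 2.3 (Few variables witness irreducibility).** *If $q$ is a real form of degree between $1$ and $d$ with $\|q\|=1$, then some set $I$ of $O(1)$ variables satisfies $\iota(q_I)\ge(\iota(q)/2)^{O(1)}$.*

Let $\Lambda\ge L$. A possibly empty list $q_1,\dots,q_r$ of real forms, with positive degrees summing to at most $d$, is *$\Lambda$-regular* if
$$\|q_i\|=1,\qquad\iota(q_i)\ge1/\Lambda,\qquad\|q_i\pm q_j\|\ge1/\Lambda\quad(i\ne j).$$
We write $Q=\pm q_1\cdots q_r$ for a signed product of the list.

**Lemma 2.4 (Regular factorization).** *Let $P$ be a real form of degree $d$ with $\|P\|=1$ and $P=P\circ\pi$ for an orthogonal projection $\pi$. Let $K$ be a large integer and put $\Lambda_j=L^{(2K)^j}$. For some $1\le j\le2d$ there are a $\Lambda_j$-regular list with $q_i=q_i\circ\pi$ and a nonnegative form $U$ such that $\|P-UQ\|\le\Lambda_j^{-K}$.*

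*Proof.* Start with $j=2d$, $U=1$ and the list $(P)$. We maintain the stated error bound, which implies $\|U\|=O(1)$ by (1). If the list is not $\Lambda_j$-regular, one of two moves applies.

- Suppose $q_i$ is within $1/\Lambda_j$ of a split form $q'$. Replace it by $q'\circ\pi$, which is within $L^{O(1)}/\Lambda_j$ of $q_i$ and hence nonzero. If this is a product of two real forms, put their normalizations in the list. If it is $\pm g\bar g$, move $g\bar g$ into $U$.
- Suppose $q_i$ is within $1/\Lambda_j$ of $\pm q_{i'}$. Remove both and multiply $U$ by $q_i^2$.

Positive scalars go into $U$ and signs into $Q$. The new error is at most $\Lambda_j^{-K}+L^{O(1)}/\Lambda_j\le\Lambda_{j-1}^{-K}$, and we decrease $j$ by one. The sum $\sum_i(2\deg q_i-1)$ starts at $2d-1$ and falls with each move, so we stop with $j\ge1$. ∎

Let $q[a,b,c]$ denote the ternary form $(\alpha,\beta,\gamma)\mapsto q(\alpha a+\beta b+\gamma c)$.

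**Lemma 2.5 (Robust Bertini theorem).** *There is $\kappa=\Lambda^{-O(1)}$ such that, for every $\Lambda$-regular list, three independent samples $a,b,c$ satisfy the following with probability $1-O(L^{-3})$:*

1. *$|q_i(a)|,|q_i(b)|\ge\kappa$ for all $i$.*
2. *The complex roots of $t\mapsto Q(a+tb)$ are simple, are pairwise at least $\kappa$ apart, and have moduli in $[\kappa,1/\kappa]$.*
3. *$\Phi(q_i[a,b,c])\ge\kappa$ for all $i$.*

We call such a triple *good*.

*Proof.* Assume the list is nonempty. Consider the following polynomial in the free coordinates of $a,b,c$:
$$F=\operatorname{Disc}_t\big(Q(a+tb)\big)\prod_i\Phi(q_i[a,b,c]).$$
Choose a set $I$ of bounded size, with $|I|\ge3$, that contains $x_0$, the sets given by Lemma 2.3, and the variables of a largest term of each $q_i$ and $q_i\pm q_j$. The list restricted to $I$ is $\Lambda^{O(1)}$-regular. Its associated polynomial $F'$ is a restriction of $F$.

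By Bertini's theorem [Jou83], an irreducible complex form stays irreducible on a generic three-dimensional subspace, and a squarefree form has simple roots on a generic line. Both properties survive rescaling $a,b,c$ so that $a_0=b_0=c_0=1$. Thus $F'\ne0$ for every list of non-split, pairwise non-proportional forms in the variables $I$.

Apply Lemma 2.2 on the compact set of norm-one lists of the given degrees in these variables. Take $u=\|F'\|$, and let $v$ be the least of the numbers $\iota(q_i)$ and $\|q_i\pm q_j\|$. This gives $\|F\|\ge\|F'\|\ge\Lambda^{-O(1)}$.

Lemma 2.1 now yields item 1 and $|F(a,b,c)|\ge\Lambda^{-O(1)}$. Each factor of $F$ has modulus at most $L^{O(1)}$, so each has modulus at least $\Lambda^{-O(1)}$. This proves item 3. Item 1 bounds the constant and leading coefficients of $Q(a+tb)$ from below, which bounds the moduli of the roots. The discriminant then bounds their distances. ∎

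## 3 Learning PTFs over $\mathbb R^n$ with a Membership Oracle

### 3.1 Quantum algorithm

We may assume $p\ne0$. Let $P(x)=x_0^d\,p(x_1/x_0,\dots,x_n/x_0)$, scaled so that $\|P\|=1$. Then $P=P\circ\pi$ for an orthogonal projection $\pi$ of rank at most $k+1$.

#### 3.1.1 Implementing a sign query for the regular part

Apply Lemma 2.4 with $C_1K$ in place of $K$, where $C_1$ is chosen in the next proof. We obtain $\Lambda$ and a $\Lambda$-regular list with
$$\|P-UQ\|\le\eta^{C_1},\qquad\eta:=\Lambda^{-K}.$$
There are only $2d$ possible values of $\Lambda$, and for now we assume that the right one is known. Once $K$ is fixed, $\log(1/\eta)=O(\log L)$.

**Lemma 3.1.** *After drawing one sample $u$, we have a deterministic routine $\mathsf s$ that makes $2d+3$ queries and, except with probability $L^{-3}$ over $u$, satisfies:*

1. *$\mathsf s(x)=\operatorname{sign}Q(x)$ whenever $|x|\le1/\eta$ and $|Q(x)|\ge\eta$.*
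2. *$\Pr_{x\sim\mathcal D}[\mathsf s(x)\ne f(x)]\le2L^{-3}$.*

*Proof.* By Lemma 2.1 we may assume $|P(u)|\ge L^{-O(1)}$. Put $y_j=x+j\sigma u$ for $1\le j\le2d+3$, where $\sigma=\eta^{O(1)}$ is small enough that $|Q(y_j)-Q(x)|<\eta$.

The polynomial $t\mapsto(x_0+t)P(x+tu)$ has degree $d+1$ and leading coefficient $P(u)$. Each of its roots is at distance less than $\sigma/2$ from at most one number $j\sigma$. So at least $d+2$ indices satisfy
$$|y_{j,0}\,P(y_j)|\ge|P(u)|(\sigma/2)^{d+1}.$$
Both factors on the left are at most $\eta^{-O(1)}$, so both are at least $\eta^{O(1)}$.

For these indices, one query to $f$ at $y_j/y_{j,0}$, rounded to $O(\log(1/\eta))$ bits per coordinate, determines $\operatorname{sign}P(y_j)$. If $C_1$ is large, then $|(P-UQ)(y_j)|<|P(y_j)|$. Since $U\ge0$, this sign equals $\operatorname{sign}Q(y_j)=\operatorname{sign}Q(x)$. Let $\mathsf s(x)$ be the majority of the $2d+3$ results, with an arbitrary vote when a division overflows. This proves item 1.

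By Lemma 2.1, a sample $x$ has $|P(x)|,|Q(x)|\ge L^{-O(1)}$ except with probability $2L^{-3}$. In that case $f(x)=\operatorname{sign}Q(x)=\mathsf s(x)$. ∎

#### 3.1.2 Locating a new factor

Suppose we already know forms $\tilde q_i$ with $\|\tilde q_i-q_i\|\le\tau$ for $i$ in a set $S$. Approximating $-q_i$ is equally good, since negating a member of the list preserves regularity and goodness. Put
$$H=\prod_{i\in S}q_i,\qquad\tilde H=\prod_{i\in S}\tilde q_i,\qquad\chi(x)=\mathsf s(x)\operatorname{sign}\tilde H(x).$$
If $|x|\le\Lambda^{C}$ and $|Q(x)|\ge\Lambda^{-C}$ for a constant $C$, then $|H(x)|\ge\Lambda^{-O(1)}$. For sufficiently small $\tau=\Lambda^{-O(1)}$ and large $K$, such points therefore satisfy
$$\chi(x)=\operatorname{sign}\big((Q/H)(x)\big).\tag{3}$$
We fix $\tau$ so that (3) covers the points used in the next proof. Let $\rho=\kappa/16$.

**Lemma 3.2.** *Given a good triple with $\chi(a)\ne\chi(b)$, we can use $O(\log L)$ queries to find $t_0$ within $2\rho$ of a real root of $q_i(a+tb)$, for some $i\notin S$.*

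*Proof.* For $|t|\le2/\kappa$, let $\chi^*(t)$ be the majority of $\chi(a+t'b)$ over $t'\in\{t-\rho,t,t+\rho\}$. By root separation, at most one of these $t'$ is at distance less than $\rho/2$ from a root of $Q(a+tb)$. At the others, $|Q|\ge|Q(b)|(\rho/2)^d$ and (3) applies. Hence $\chi^*(t)$ is the sign of a nonzero value of $Q/H$ at a parameter within $\rho$ of $t$.

The bounds on the moduli of the roots give $\chi^*(0)=\chi(a)$ and $\chi^*(2/\kappa)=\chi(b)$. Bisect $[0,2/\kappa]$, keeping different values of $\chi^*$ at the two ends, until the length is at most $\rho$. Then $Q/H$ changes sign within $2\rho$ of the midpoint. ∎

#### 3.1.3 Implementing a value query for the factor

Let $q=q_i$ be this factor, let $e$ be its degree, and put $\hat q=q/q(a)$. Then $\Lambda^{-O(1)}\le\|\hat q\|\le\Lambda^{O(1)}$.

**Lemma 3.3.** *There is $\rho_1=\Lambda^{-O(1)}$ with the following property. Given $e$ and $t_0$, a deterministic routine computes $\hat q(x)$ to error $\Lambda^{O(1)}\eta^{\Omega(1)}$ for every $x$ with $|x-c|\le\rho_1$. It uses $O(\log L)$ queries and $n\operatorname{polylog}L$ gates.*

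*Proof.* Let $J=[t_0-3\rho,t_0+3\rho]$. The root found above lies in $J$ at distance at least $\rho$ from both ends. All other roots are at least $\rho$ away from $J$. So on the segment $a+Jb$ we have $|Q/q|\ge\Lambda^{-O(1)}$, and at its ends $Q$ has opposite signs and modulus at least $\Lambda^{-O(1)}$.

Choose $\rho_1$ so small that these properties persist on $a+Jb+sx$ for $0\le s\le d^2\rho_1$, and that $\Phi(q[a,b,x])\ge\kappa/2$.

For each $s_j=j\rho_1$ with $0\le j\le e^2$, bisect the shifted segment using $\mathsf s$, until two parameters at distance at most $\eta$ give different answers. Either $|Q|<\eta$ at one of them, or $Q$ vanishes between them. Let $t_j$ be either parameter and put $z_j=(t_j,s_j)$. Then
$$g(t,s):=\hat q(a+tb+sx)\quad\text{satisfies}\quad|g(z_j)|\le\Lambda^{O(1)}\eta .$$

Among real polynomials of degree at most $e$ with constant term $1$, compute the minimizer $\tilde g$ of
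$$\sum_j\tilde g(z_j)^2+\eta^2\|\tilde g\|_2^2,$$
where $\|\cdot\|_2$ is the Euclidean coefficient norm. This means solving a nonsingular rational linear system of constant size. Comparison with $g$ gives $\|\tilde g\|\le\Lambda^{O(1)}$ and $|\tilde g(z_j)|\le\Lambda^{O(1)}\eta$.

Identify $g$ and $\tilde g$ with their homogenizations of degree $e$. By Bézout's theorem, an irreducible ternary form of degree $e$ divides every form of degree $e$ with which it shares $e^2+1$ projective zeros. Therefore, on the set of all $(g,\tilde g,z_0,\dots,z_{e^2})$ with both constant terms equal to $1$,
$$\Phi(g)\cdot\min_{j\ne j'}|z_j-z_{j'}|\cdot\|g-\tilde g\|\quad\text{vanishes wherever}\quad\sum_j\big(|g(z_j)|+|\tilde g(z_j)|\big)\quad\text{does.}$$
In our instance the first two factors are at least $\Lambda^{-O(1)}$, and all coordinates are at most $\Lambda^{O(1)}$. Lemma 2.2 gives $\|g-\tilde g\|\le\Lambda^{O(1)}\eta^{\Omega(1)}$. The coefficient of $s^e$ in $g$ is $\hat q(x)$, so we return that coefficient of $\tilde g$. ∎

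#### 3.1.4 Gradient estimation

Let $\mathcal T$ be the symmetric $e$-linear form with $\mathcal T(x,\dots,x)=\hat q(x)$.

**Lemma 3.4.** *Let $\zeta=\Lambda^{-C}$ for any constant $C$, and let $K$ be large enough. Given $u_1,\dots,u_{e-1}$ of length at most $L$, we can estimate the vector $w=\mathcal T(u_1,\dots,u_{e-1},\cdot)$ to Euclidean error $\zeta$, with failure probability at most $\zeta$. This takes $O(\log L)$ queries and $n\operatorname{polylog}L$ gates.*

*Proof.* For $u_e=y\in[0,1]^{n+1}$ and $h=\rho_1/L^2$,
$$\sum_{A\subseteq[e]}(-1)^{e-|A|}\,\hat q\Big(c+h\sum_{j\in A}u_j\Big)=e!\,h^e\langle w,y\rangle .$$
Thus $2^e$ calls to Lemma 3.3 compute $\langle w,y\rangle$ to error $\Lambda^{O(1)}\eta^{\Omega(1)}$. The computation is deterministic, so we can run it in superposition and uncompute it.

We now use Jordan's algorithm. Let $B=\Lambda^{O(1)}$ exceed $4|w|+1$, and let $M$ be a power of two. Prepare the uniform superposition over $y\in\{0,1/M,\dots,1-1/M\}^{n+1}$ and apply the phase $\exp(2\pi\mathrm iM\langle w,y\rangle/B)$.

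With exact values, this is a product of phase-estimation states for the numbers $w_j/B\in[-\frac14,\frac14]$. Inverse Fourier transforms recover all of them to within $M^{-1/2}$, except with probability $O(nM^{-1/2})$. The inexact values change the state by at most $M\Lambda^{O(1)}\eta^{\Omega(1)}$ in norm. Take $M$ to be a sufficiently large constant power of $\Lambda$, and then take $K$ large. ∎

**Lemma 3.5.** *With $O(k^{d-1}\log L)$ queries and polynomially many gates, we can find $\tilde q$ within $\tau$ of $q$ or $-q$, except with probability $O(L^{-2})$.*

*Proof.* For $e=1$, one call to Lemma 3.4 gives $\hat q$, and we normalize. Let $e\ge2$. Choose a small $\theta=\Lambda^{-O(1)}$ and then a much smaller $\zeta$. We may assume that all calls to Lemma 3.4 succeed.

Start with the subspace $V=\{0\}$. Draw a fresh sample $u$ and estimate $\mathcal T(u,\dots,u,\cdot)=\nabla\hat q(u)/e$. If the estimate is farther than $\theta$ from $V$, add it to $V$ and repeat. Otherwise stop.

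Suppose $m=2(k+1)$ estimates were added. The product of the $m$ singular values of their matrix would be at least $\theta^m$. The true vectors lie in the range of $\pi$, so $k+1$ singular values are at most $m\zeta$, and the others are at most $mB$. This forces $\theta^2\le m^2B\zeta$, which is false for small $\zeta$. Hence we stop after $O(k)$ draws.

Let $\pi_V$ be the orthogonal projection onto $V$. At each draw, apply Lemma 2.1 to the coordinate of $(1-\pi_V)\nabla\hat q$ that has the largest norm as a polynomial. Except with total probability $O(kL^{-3})$, all these coordinates have norm at most $L^{O(1)}\theta$ when we stop. Integrating the gradient from $\pi_Vx$ to $x$ gives
$$\|\hat q-\hat q\circ\pi_V\|\le L^{O(1)}\theta .$$

Compute an orthonormal basis of $V$ to $O(\log L)$ bits, and apply Lemma 3.4 to all $O(k^{e-1})$ tuples of $e-1$ basis vectors. This determines $\hat q\circ\pi_V$ to error $L^{O(1)}\zeta$. Since $\|\hat q\|\ge\Lambda^{-O(1)}$, normalizing gives error at most $\tau$ when $\theta$ is small enough. ∎

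#### 3.1.5 Putting everything together

*Proof of Theorem 1.1.* The exponents of $\kappa,\rho_1,\tau,\theta,\zeta,M$ are fixed in this order, followed by $K$ and $L_0$.

We search for samples satisfying a predicate by amplitude amplification [BBHT98, BHMT02]. A search consists of constantly many runs of $O(1/\sqrt\epsilon)$ iterations, each followed by a check of the result. If the predicate has probability at least $\epsilon/16$, the search succeeds with probability at least $1-\frac1{100(d+1)}$. A run of $j$ iterations returns a given marked $x$ with probability at most $(2j+1)^2\mathcal D(x)$. So, whatever the predicate, a search returns $x$ with probability $O(\mathcal D(x)/\epsilon)$.

Begin with $S=\emptyset$ and repeat the following round.

1. Search for $a$ with $\chi(a)=1$, and independently for $b$ with $\chi(b)=-1$.
2. If the search for a value $\omega\in\{\pm1\}$ fails, stop with the candidate $\operatorname{sign}(-\omega\tilde H)$.
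3. Otherwise draw a sample $c$, and use Lemmas 3.2–3.5 to add a factor to $S$.

First assume that $\Lambda$ and the degree $e$ in each round are supplied correctly. Conditioned on earlier rounds, the probability of obtaining a triple that is not good is $O(\epsilon^{-2}L^{-3})=O(1/L_0)$. Every successful round enlarges $S$, so we stop by round $d+1$.

With probability at least $0.9$, no step errs and the final search was for a value of probability below $\epsilon/16$. By Lemmas 2.1 and 3.1, the candidate then has error at most $\epsilon/16+3L^{-3}\le\epsilon/8$ under $\mathcal D$.

To remove the assumption, branch over the $2d$ values of $\Lambda$, and over $e\in[d]$ in each round. Abandon a branch if it exceeds the resource bounds above or if $\deg\tilde H>d$. This yields $O(1)$ candidates. For each one, amplitude estimation [BHMT02] distinguishes $\mathcal D$-error at most $\epsilon/8$ from error at least $\epsilon/2$, with any constant confidence, using $O(1/\sqrt\epsilon)$ queries. Output a candidate that passes. By Lemma 2.1 its Gaussian error is at most $\epsilon/2+2L^{-3}\le\epsilon$.

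There are $O(1)$ searches, tests and calls to Lemma 3.5 in total, which gives the stated complexity.

For $d=1$ we have $Q=P$ and $e=1$, and no search is needed. Draw $a,b,c$ directly. Then $\chi^*(-2/\kappa)\ne\chi^*(2/\kappa)$, so the bisection of Lemma 3.2 works on this interval. One call to Lemma 3.4 gives $P/P(a)$, and $\mathsf s(a)$ fixes the sign. By (2), small enough $\zeta$ gives error at most $\epsilon$. The cost is $O(\log L)$ queries and $n\operatorname{polylog}L$ gates. ∎

### 3.2 A nearly matching lower bound

The main task is the term $k^{d-1}\log(1/\epsilon)$. Assume for now that $k\ge d+4$.

**Adversary construction.** Write the first $k$ coordinates of $x$ as $(t,y)$ with $y\in\mathbb R^{k-1}$. Put
$$\ell=\Big\lfloor\tfrac14\tbinom{k-1}{d}\Big\rfloor,\qquad N=4\ell=\Theta(k^d).$$
Let $v(y)\in\mathbb R^N$ list $N$ distinct multilinear monomials of degree $d$. The hard targets are
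$$f_g(x)=\operatorname{sign}\big(t-p_g(y)\big),\qquad p_g(y)=\frac{\langle g,v(y)\rangle}{\sqrt N},\qquad g\in[-1,1]^N .$$

Consider a learner with $T$ queries and deferred measurements. Let $|\psi_g^j\rangle$ be its state after $j$ queries, and define
$$\Psi_j(g)=\Big(\prod_{i=1}^N\cos\frac{\pi g_i}2\Big)|\psi_g^j\rangle\quad\text{on }[-1,1]^N,$$
extended by zero. This is a unit vector in $L^2$. Let $\widehat\Psi_j$ be its unitary Fourier transform in $g$, and let $\mu_j$ be the probability density $\|\widehat\Psi_j(\xi)\|^2$. If the learner has continuous registers, sums over its basis states below become integrals.

Fix a positive integer $A$ with $12(1+dA)<3^A$, and put $D=Ak$. Call a nonzero polynomial $R$ on $\mathbb R^N$ *admissible* if it has degree at most $D$ on every line parallel to some $v(y)$. Its progress measure is
$$W_j(R)=\int|R(\xi)|^{1/(2D)}\mu_j(\xi)\,d\xi .$$

The next lemma shows that admissible polynomials of high degree are plentiful. Its proof is the pigeonhole argument of Siegel's lemma. Write $\xi^S=\prod_{i\in S}\xi_i$.

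**Lemma 3.6.** *Let $\mathcal S$ contain at least a quarter of the $\ell$-subsets of $[N]$. There is an admissible $R=\sum_{S\in\mathcal S}c_S\xi^S$ with all $c_S\in\{-1,0,1\}$.*

*Proof.* If $\ell\le D$, a single monomial works. Otherwise, for $c\in\{0,1\}^{\mathcal S}$ let $R_c=\sum_Sc_S\xi^S$. Then
$$\frac1{D!}\,\partial_{v(y)}^DR_c(\xi)=\sum_{S\in\mathcal S}c_S\sum_{\substack{I\subseteq S\\|I|=D}}v(y)^I\,\xi^{S\setminus I}.\tag{4}$$
View (4) as a polynomial in $(y,\xi)$. It is homogeneous of degree $dD$ in $y$, and multilinear and homogeneous of degree $\ell-D$ in $\xi$. For $j\le N/4$ we have $\binom N{j-1}\le\frac13\binom Nj$. So the number $m$ of possible monomials satisfies
$$m\le\binom{dD+k}{k}\binom N{\ell-D}\le\big(3(1+dA)\big)^k\,3^{-Ak}\binom N\ell<4^{-k}\binom N\ell\le\frac{|\mathcal S|}N,$$
where the last step uses $4N\le2^{k+1}\le4^k$.

Each $S$ contributes at most once to a given monomial. Every coefficient is therefore an integer in $[0,|\mathcal S|]$, and takes at most $2^N$ values. Thus (4) takes at most $2^{Nm}<2^{|\mathcal S|}$ values as $c$ varies. Two distinct vectors $c,c'$ give the same value, and $R=R_c-R_{c'}$ satisfies $\partial^D_{v(y)}R=0$ for all $y$. ∎

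**Small initial progress.** Under $\mu_0$ the coordinates are independent and symmetric, with second moment $\pi^2/4$. A polynomial from Lemma 3.6 therefore has $\mathbb E_{\mu_0}R^2\le2^N(\pi^2/4)^{N/4}\le\exp(N)$. By Jensen's inequality,
$$W_0(R)\le\exp\big(N/(4D)\big).\tag{5}$$

**Bounded growth per query.** The $A_2$ constant of a weight $\omega$ on $\mathbb R$ is the supremum, over intervals, of the average of $\omega$ times the average of $1/\omega$. The Hunt–Muckenhoupt–Wheeden theorem [HMW73] bounds the norm of the Hilbert transform on $L^2(\omega)$ in terms of this constant alone.

**Lemma 3.7.** *There is a universal $C_H>1$ such that $W_{j+1}(R)\le C_HW_j(R)$ for every admissible $R$.*

*Proof.* We first check that $|s-z|^{1/2}$ has $A_2$ constant at most $4$ for every $z\in\mathbb C$. Take an interval of length $\delta$. If its distance from $z$ is at least $\delta$, the weight varies on it by a factor of at most $\sqrt2$. Otherwise the weight is at most $\sqrt{2\delta}$, and its reciprocal has average at most $2\sqrt{2/\delta}$.

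On a line parallel to $v(y)$ on which $R$ is not identically zero, $|R|^{1/(2D)}$ is a constant times a geometric mean of $D$ weights. Each of them is $1$ or has the form $|s-z|^{1/2}$. By Hölder's inequality, the $A_2$ constant is again at most $4$.

Unitaries independent of $g$ leave $\mu_j$ unchanged. For a query, write the answer qubit in the Hadamard basis and fix a basis state of the learner. The corresponding component of $\Psi_j$ is multiplied by $1$ or by $\operatorname{sign}(t-p_g(y))$. If $v(y)=0$, this factor is constant.

Otherwise rotate coordinates so that the factor is $\operatorname{sign}(\vartheta-g_1)$. On the Fourier side it acts on each line parallel to $v(y)$ as the Hilbert transform conjugated by a modulation, up to a scalar of modulus one. Modulations preserve weighted norms. Apply [HMW73] on each line, integrate over the lines, and sum over basis states. ∎

**Few queries give a concentrated spectrum.** We now choose $R$ to suit the learner.

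**Lemma 3.8.** *There is a set $E\subseteq\mathbb R^N$ with $\mu_T(E)\ge3/4$ and $\operatorname{vol}(E)\le2^{O(N+kT)}$.*

*Proof.* Let $\xi\sim\mu_T$. The function $\Psi_T$ is supported on $|g_i|\le1$, so Cauchy–Schwarz and Plancherel in that coordinate give
$$\mu_T(\xi)\le\frac1\pi\int\mu_T(\xi)\,d\xi_i .$$
Thus the conditional density of $\xi_i$ given the other coordinates is at most $1/\pi$. For every measurable function $a$ of those coordinates,
$$\mathbb E\log\Big(1+\frac1{|\xi_i-a|}\Big)\le\log2+\frac2\pi<2.\tag{6}$$

Define
$$\lambda_i=\inf_a\ \mathbb E\log\big(1+|\xi_i-a(\xi_{i+1},\dots,\xi_N)|\big),$$
where $a$ ranges over real measurable functions. These numbers are finite, by Lemma 3.7 with $R=\xi_i$.

Let $\lambda=\sum_i\lambda_i$, and let $\mathcal S$ consist of the $\ell$-sets $S$ with $\sum_{i\in S}\lambda_i\ge\lambda/4$. Every partition of $[N]$ into four $\ell$-sets has a part in $\mathcal S$. Hence $\mathcal S$ contains at least a quarter of all $\ell$-sets, and Lemma 3.6 supplies a polynomial $R$.

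We factor $R$ one variable at a time. Set $R_1=R$. If $R_i$ involves $\xi_i$, write $R_i=\xi_iR_{i+1}+G_i$ with $R_{i+1},G_i$ polynomials in $\xi_{i+1},\dots,\xi_N$, and put $i$ in a set $S$. Otherwise let $R_{i+1}=R_i$. The nonzero constant $R_{N+1}$ is the coefficient of $\xi^S$ in $R$. So $S\in\mathcal S$, and almost everywhere
$$R(\xi)=\pm\prod_{i\in S}\Big(\xi_i+\frac{G_i}{R_{i+1}}\Big).$$
By (6),
$$\mathbb E\log|R|\ge\sum_{i\in S}(\lambda_i-2)\ge\frac\lambda4-\frac N2.$$
In the other direction, Jensen's inequality, Lemma 3.7 and (5) give
$$\mathbb E\log|R|\le2D\log W_T(R)\le2DT\log C_H+\frac N2 .$$
Therefore $\lambda\le4N+8DT\log C_H$.

Choose functions $a_i$ that attain each $\lambda_i$ to within $1$, and let
$$Z(\xi)=\sum_i\log\big(1+|\xi_i-a_i(\xi_{i+1},\dots,\xi_N)|\big),\qquad E=\{Z\le4(\lambda+N)\}.$$
Markov's inequality gives $\mu_T(E)\ge3/4$. Integrating over $\xi_1,\xi_2,\dots$ in that order gives $\int\exp(-2Z)\,d\xi=2^N$. Hence $\operatorname{vol}(E)\le2^N\exp(8(\lambda+N))$. ∎

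**Successful learning requires a spread-out spectrum.** For a hypothesis $h$, let $A_h$ be the set of $g\in[-1,1]^N$ for which $h$ has error at most $\epsilon$.

**Lemma 3.9.** *We have $\operatorname{vol}(A_h)\le(C\epsilon)^N$ for every $h$. If the learner succeeds on every $f_g$ with probability at least $2/3$, then every set $E$ with $\mu_T(E)\ge3/4$ has $\operatorname{vol}(E)\ge\frac1{12}(C\epsilon)^{-N}$.*

*Proof.* Let $g,g'\in A_h$ and $\Delta=|g-g'|/\sqrt N$. The monomials in $v(y)$ are orthonormal. So $p_g$ and $p_{g'}$ have $L^2$ norm at most $1$, and their difference has norm $\Delta$.

By (2), $|p_g-p_{g'}|=\Omega(\Delta)$ with probability at least $1/2$. By Chebyshev's inequality, both values lie in $[-3,3]$ except with probability $2/9$. The independent Gaussian $t$ therefore falls between them with probability $\Omega(\Delta)$. This probability is at most $2\epsilon$. So $A_h$ lies in a ball of radius $O(\epsilon\sqrt N)$, which has volume at most $(C\epsilon)^N$.

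The second claim is an uncertainty principle in the style of Donoho and Stark [DS89]. Let $F_E$ project onto the frequencies in $E$. Let $\Pi$ keep the pairs $(g,\text{basis state})$ whose output $h$ has $g\in A_h$. By Cauchy–Schwarz, each scalar component $\psi$ of $\Psi_T$ satisfies $\|F_E\psi\|_\infty^2\le\operatorname{vol}(E)\|\psi\|_2^2$. Integrating over $A_h$ and summing over components gives
$$\|\Pi F_E\Psi_T\|^2\le(C\epsilon)^N\operatorname{vol}(E).$$
On the other hand,
$$\|\Pi F_E\Psi_T\|\ge\|\Pi\Psi_T\|-\|(1-F_E)\Psi_T\|\ge\sqrt{2/3}-1/2>1/\sqrt{12}.\qquad∎$$

*Proof of Theorem 1.2.* For $k\ge d+4$, Lemmas 3.8 and 3.9 give $N\log(1/\epsilon)=O(N+kT)$. If $\epsilon_0$ is small, then
$$T=\Omega\Big(\frac Nk\log\frac1\epsilon\Big)=\Omega\Big(k^{d-1}\log\frac1\epsilon\Big).$$

The class contains all homogeneous LTFs, which require $\Omega(\log(n/\epsilon))$ queries by [KNW26, Theorem 1.2]. This gives the second term and also covers $k<d+4$.

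Finally, take $\Theta(1/\epsilon)$ disjoint bounded intervals $(a_j,b_j)$, each of Gaussian measure $2\epsilon$. The targets $\operatorname{sign}((x_1-a_j)(x_1-b_j))$ have rank one and are pairwise $4\epsilon$ apart, so a learner identifies $j$. A membership query can be simulated with one query to a list whose only marked entry is $j$. The search lower bound [BBBV97] gives $\Omega(1/\sqrt\epsilon)$. ∎

**Remark 3.10 (Classical learners).** A deterministic learner with $T$ queries has at most $2^T$ outputs. Averaging over uniform $g$ and using the volume bound on $A_h$ gives $\Omega(k^d\log(1/\epsilon))$ for randomized learners. The slabs give $\Omega(1/\epsilon)$, and LTFs give $\Omega(n\log(1/\epsilon))$ [KMT93].

## 4 Conclusion and open problems

For every fixed degree, the ambient dimension costs a quantum learner only a logarithmic factor. The polynomial costs are $k^{d-1}$ and $1/\sqrt\epsilon$, and both are necessary for $d\ge2$. We leave three questions.

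1. For constant $\epsilon$ and $k=n$, our bounds are $\Omega(n^{d-1})$ and $O(n^{d-1}\log n)$. Is the logarithm needed when $d\ge2$?
2. The constants in Theorem 1.1 come from Łojasiewicz inequalities, and we have not estimated them. What is the right dependence on $d$?
3. What is the complexity of learning PTFs from the Gaussian quantum example oracle of [KNW26]?

## A Supplementary proofs for robust factorization

We prove Lemma 2.3 by gluing approximate factorizations of small restrictions into a global one. This works because each restriction has only boundedly many well-separated factorizations. Distances below are in $\ell_\infty$.

**Lemma A.1 (Gluing).** *For integers $B\ge0$ and $s\ge1$ there is $m(B,s)\ge s$ with the following property. Let $X$ be a finite set and $\sigma\ge0$. For each $J\subseteq X$ with $|J|\le m(B,s)$, let $\mathcal F(J)\subseteq\mathbb R^J$ be nonempty and compact. Suppose that restriction maps $\mathcal F(J)$ into $\mathcal F(J')$ for $J'\subseteq J$, and that no $\mathcal F(J)$ has $B+1$ points pairwise more than $\sigma$ apart. Then some $\theta\in\mathbb R^X$ has $\theta|_J$ within $\sigma$ of $\mathcal F(J)$ whenever $|J|\le s$.*

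*Proof.* We use induction on $B$. For $B=0$ the hypotheses cannot hold. For $B\ge1$, put $r=m(B-1,s)+1$ and $m(B,s)=2sr$. For $i\in X$ define
$$\theta_i=\max_{J\ni i,\ |J|\le r}\ \min_{y\in\mathcal F(J)}y_i .$$

Suppose first that, for some $i$, every $J\ni i$ with $|J|\le r$ has a point $y\in\mathcal F(J)$ with $y_i>\theta_i+\sigma$. For $|J|\le r-1$ let
$$\mathcal F'(J)=\{y|_J:\ y\in\mathcal F(J\cup\{i\}),\ y_i\le\theta_i\}\subseteq\mathcal F(J).$$
These sets are nonempty, compact and compatible with restriction. If $\mathcal F'(J)$ had $B$ points pairwise more than $\sigma$ apart, their lifts and a point with $y_i>\theta_i+\sigma$ would be $B+1$ such points in $\mathcal F(J\cup\{i\})$. So the induction hypothesis applies to $\mathcal F'$ and supplies the required vector.

Otherwise every $i$ lies in a set $J_i$ of size at most $r$ on which all points have $y_i\le\theta_i+\sigma$. It also lies in a maximizing set $J_i'$, on which all points have $y_i\ge\theta_i$. Given $|J|\le s$, take any point of $\mathcal F\big(\bigcup_{i\in J}(J_i\cup J_i')\big)$. Its restriction to $J$ is within $\sigma$ of $\theta|_J$. ∎

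*Proof of Lemma 2.3.* Let $e=\deg q$. The case $e=1$ is immediate, so assume $e\ge2$. Put
$$m=d^2\big(m(2^d,2^{d+1})+1\big),\qquad\delta=\max_{|I|\le m}\iota(q_I).$$
We must show $\iota(q)=O(\delta^{\Omega(1)})$. Since $\iota(q)\le1$, we may assume that $\delta$ is below a small constant.

Let $I_0$ be the set of variables of a largest term of $q$. By compactness, $|q(u)|=\Omega(1)$ for some real unit vector $u$ supported on $I_0$. Rotate the variables of $I_0$ so that $u$ becomes the direction of a variable $y$, and rescale $q$ so that $y^e$ has coefficient $1$. These operations distort $\|\cdot\|$ by a bounded factor and commute with restriction to sets $I\supseteq I_0$. From now on all sets $I$ contain $I_0$.

A *type* prescribes positive degrees, summing to $e$, for two forms $g$ and $h$. It also prescribes either that both are real or that $h=\bar g$. There are at most $d$ types. A *solution on $I$* is a pair $(g,h)$ of a given type, in the variables $I$ and monic in $y$, with
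$$\|q_I-gh\|\le C\delta .$$
For a suitable $C$, every $I$ with $|I|\le m$ has a solution of some type: take a nearest split form and normalize its factors. Solutions restrict to solutions, and by (1) they form a bounded closed set.

Some single type has a solution on every $I$ with $|I|\le m/d$. Otherwise the union of one failing set for each type would have no solution. Fix such a type.

By unique factorization, a form of degree $e$ that is monic in $y$ has at most $2^d$ monic divisors. Apply Lemma 2.2 to a form in at most $m$ variables together with $2^d+1$ monic pairs. Let $u$ be the largest error $\|q_I-gh\|$, and let $v$ be the least distance between two of the pairs. It follows that among any $2^d+1$ solutions on $I$, two are within $\sigma=O(\delta^{\Omega(1)})$.

Let $X$ index the real parameters of a pair of our type in all the variables. For $J\subseteq X$, let $I(J)$ consist of $I_0$ and the variables in the monomials indexed by $J$. Then $|I(J)|\le d(|J|+1)$. Let $\mathcal F(J)$ be the projection onto $J$ of the set of solutions on $I(J)$. Lemma A.1 applies with $B=2^d$ and $s=2^{d+1}$, and gives a global pair $(g,h)$ of our type.

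Fix a monomial of degree $e$. Its coefficient in $gh$ depends only on the set $J$ of parameters attached to its divisors. We have $|J|\le2^{d+1}$, and $I(J)$ contains all variables of the monomial. Comparing with a solution on $I(J)$ that is within $\sigma$ on $J$, we see that its coefficient in $q-gh$ is $O(\sigma+\delta)$. Since $gh$ is split, $\iota(q)=O(\delta^{\Omega(1)})$. ∎
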